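# Local stability of sparse dictionary learning under restricted isometry: counterexamples and thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding has a local minimum near the dictionary that generated the signals, provided this dictionary is incoherent. Jenatton, Gribonval and Bach left open whether the restricted isometry property (RIP) can replace incoherence. We show that the answer depends on how independent the signs of the $k$ nonzero coefficients are, and we locate the threshold. With 3-wise independent signs, we construct a nearly orthonormal basis with RIP constant $O(k^{-1/2})$ near which there is no local minimum. With $q$-wise independent signs, $q\ge4$, we construct a counterexample whose RIP constant is $(q/k)^{1/4}$ up to a logarithmic factor. A converse shows that both rates are optimal, up to that factor. In particular, for independent symmetric coefficients a small constant RIP suffices, whatever the number of atoms. This reaches sparsity proportional to the dimension, where the Lasso no longer recovers supports.

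## 1 Introduction

Sparse coding [16] fits a dictionary to a collection of signals by minimizing the average value of a Lasso problem. The criterion is not convex. A basic question is whether it has a local minimum near the reference dictionary from which the signals were drawn.

For noiseless signals and an equality-constrained criterion, Gribonval and Schnass [10] answered this question for bases, and sharp conditions followed [21, 22]. Geng, Wang and Wright [8] treated over-complete dictionaries. Jenatton, Gribonval and Bach [13] gave the first analysis of the penalized criterion with noise. The revised version of their work [9] replaces independence of the coefficients by second-moment conditions.

The over-complete results [8, 9, 13] all assume incoherence. This guarantees that $\ell_1$ minimization finds the correct support, and their proofs depend on that fact. The assumption is costly: for $p\ge2m$ atoms in dimension $m$, the Welch bound limits a condition $k\mu_0=O(1)$ on the coherence $\mu_0$ to $k=O(\sqrt m)$. Both [13, Sec. 2.5] and [9] note that much of their analysis uses only the RIP [5], and leave its sufficiency open. Larger sparsity levels have been reached with other criteria or algorithms [2, 14, 18], but these results do not describe the minima of sparse coding.

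We determine how far the assumption can be relaxed:

- In the signal model of [9], the RIP cannot replace incoherence, even when its constant tends to zero. The cumulative coherence condition of [9] is optimal within a factor of four.
- No fixed order of independence between the signs repairs this, if supports may be drawn from two groups of atoms. We find the largest admissible RIP constant as a function of that order, up to the fourth root of a logarithm.
- In the signal model of [13], with a symmetric coefficient law and $k/p$ below a constant, the RIP alone is sufficient.

## 2 Problem statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A matrix $D$ has columns $d^j$, column submatrices $D_J$ and pseudo-inverse $D^+$. We write $A_i$ for the $i$-th row of a matrix $A$. The largest Euclidean norm of $k$ entries of a vector $a$ is $\|a\|_{(k)}$. Given $D$, we set $H=D^\top D-I$ and let $P_T^\perp$ project onto the orthogonal complement of the span of $D_T$. The letters $c,C$ denote positive constants that may change from line to line.

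### 2.1 The sparse coding criterion

Let $\mathcal D$ be the set of $m\times p$ matrices with unit columns. For signals $x^1,\dots,x^n$ and $\lambda>0$, sparse coding minimizes over $\mathcal D$ the function
$$F_n(D)=\frac1n\sum_{i=1}^nf_{x^i}(D),\qquad f_x(D)=\min_{a\in\mathbb R^p}\tfrac12\|x-Da\|^2+\lambda\|a\|_1 .$$

### 2.2 Assumptions on the reference dictionary

The cumulative coherence and the RIP constant of $D$ are
$$\mu_k(D)=\max_{|J|\le k,\ j\notin J}\|D_J^\top d^j\|_1,\qquad \delta_k(D)=\max_{|J|\le k}\|D_J^\top D_J-I\|.$$
The analysis of [13] needs $k\mu_0\,\|D_0\|=O(1/\sqrt{\log p})$. That of [9] needs $\mu_k(D_0)\le1/4$, and a further condition that forces $p\lesssim m^2$.

### 2.3 Probabilistic model of signals

A random $k$-subset $J$ of a set $\Omega$ is *pairwise uniform* on $\Omega$ if each element and each pair of $\Omega$ lie in $J$ with the same probability as under uniform sampling. Random signs are *$q$-wise independent* if any $q$ of them are independent and uniform.

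Let $2\le q\le k$. A *model of order $q$* generates $x^i=D_0\alpha^i+\varepsilon^i$, where the $\alpha^i$ are independent copies of a vector $\alpha$ built as follows.

(1) **Support.** The law of the support $J$ is a mixture of pairwise uniform laws on sets of at least $512k$ atoms. Each atom has $\Pr(j\in J)=k/p$.

(2) **Coefficients.** For $j\in J$, $\alpha_j=s_j\xi_j$ with $\xi_j>0$. Given $J$, the signs $s$ are $q$-wise independent and independent of $\xi$. Moreover $\mathbb E[\xi_j|J]\ge1$, and $\mathbb E[\xi_j^\ell|J]\le\frac{\ell!}2\bar\alpha^\ell$ for all integers $\ell\ge2$.

(3) **Noise.** The vectors $\varepsilon^i$ are arbitrary. We write $\bar\varepsilon^2=\frac1n\sum_i\|\varepsilon^i\|^2$.

The model of [13] has pairwise uniform supports on all atoms and i.i.d. sub-Gaussian coefficients. If their law is symmetric and $p\ge512k$, it has order $k$ after rescaling. Conversely, any model of order 2 with uniform supports, $\pm1$ coefficients and no noise satisfies the signal assumptions of [9].

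### 2.4 Objective

Call $D_0$ *locally stable* for a model if the following holds without noise. For every $t>0$ there is $\lambda\in(0,t]$ such that, with probability tending to one as $n\to\infty$, $F_n$ has a local minimum within Frobenius distance $t$ of $D_0$.

Let $\delta^\star(k,q)$ be the supremum of those $\delta$ for which every dictionary with $\delta_{3k}\le\delta$, of any size, is locally stable for every model of order $q$ with $\pm1$ coefficients. Our goal is to find the order of $\delta^\star(k,q)$.

## 3 Main results

We begin with the two counterexamples.

**Theorem 1 (Failure with 3-wise independent signs).** *There is a universal $c>0$ with the following property. Let $k$ be even, let $\eta\in(0,1]$, and let $p$ and $\mu$ satisfy*
$$k\mu\ge1+\eta,\qquad\sqrt{k/p}\le c\eta,\qquad\mu\sqrt p\le c\eta .$$
*There are a basis $D_0\in\mathbb R^{p\times p}$ with*
$$\mu_k(D_0)=k\mu,\qquad\delta_{3k}(D_0)\le2\mu\sqrt k,$$
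*and a model of order 3 with uniform supports and $\pm1$ coefficients, such that almost surely, for all large $n$: for every $\lambda\in(0,\frac12]$ and every noise with $\bar\varepsilon\le c\eta k\mu/\sqrt p$, the function $F_n$ has no local minimum in*
$$\{D\in\mathcal D:\ \|D-D_0\|_F\le c\eta\mu\sqrt k\}.$$

Take $k\mu=1+\eta$ and $p=\lceil k^{3/2}\rceil$, and let $k$ grow. Then $\delta_{3k}(D_0)$, $k/p$ and $\|D_0-I\|_F$ all tend to zero, yet local stability fails. Hence the bound $\mu_k\le1/4$ of [9] cannot be replaced by any constant above 1, nor by a constant bound on the RIP. Taking instead $p$ proportional to $k$ and $\mu\sqrt k$ constant excludes a ball of constant radius.

For bases and the equality-constrained criterion, optimality of $D_0$ itself can be tested with the conditions of [10, 21]. Theorem 1 concerns the penalized criterion and a whole ball, uniformly in $\lambda$.

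**Theorem 2 (Failure with $q$-wise independent signs).** *There are universal $c,C$ such that for $4\le q\le ck$ one can find a dictionary $D_0$ with $m<p\le2m$, $p\le(ek/q)^{Cq}$ and*
$$\delta_{3k}(D_0)\le C\Big(\frac qk\log\frac{ek}q\Big)^{1/4},$$
*a model of order $q$ with $\pm1$ coefficients, and $t_0>0$, with the following property. Almost surely, for all large $n$, if $\lambda\le t_0$ and $\max_i\|\varepsilon^i\|\le t_0$, then $F_n$ has no local minimum within Frobenius distance $t_0$ of $D_0$.*

The supports in this example are a mixture of two pairwise uniform laws, on disjoint groups of atoms. However small a RIP constant we prescribe, failure remains possible when any $c'k$ of the signs are independent, for a suitable $c'>0$.

The next result shows that these examples are essentially extremal. Set
$$\Lambda=\sqrt k\quad(q=2,3),\qquad\Lambda=(k/q)^{1/4}\quad(q\ge4).$$

**Theorem 3 (Local minimum under the RIP).** *Consider a model of order $q$. There are $c,C$, depending only on $\bar\alpha$, such that if*

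- **(Isometry)** $\ \delta_{3k}(D_0)\le c/\Lambda$,
- **(Sample size)** $\ n\ge C\Lambda^2mp^2\log p$,

*then the following holds with probability at least $1-2e^{-cn/(\Lambda^2p)}$. For every $\lambda>0$, every noise, and every $D\in\mathcal D$ with $\|D-D_0\|\le c/\Lambda$,*
$$F_n(D)-F_n(D_0)\ \ge\ \frac{c\lambda k}{\Lambda p}\|D-D_0\|_*-C(k\lambda^2+\bar\varepsilon^2).\tag{1}$$
*In particular, if $t=\frac Cc\Lambda p\big(\lambda+\frac{\bar\varepsilon^2}{k\lambda}\big)$ is less than $c/\Lambda$, then $F_n$ has a local minimum with $\|D-D_0\|_*\le t$.*

**Corollary 1 (Thresholds).** *For all large $k$:*

| Order of independence | Lower bound on $\delta^\star(k,q)$ | Upper bound on $\delta^\star(k,q)$ |
|---|---|---|
| $q=2,3$, with $k$ even | $ck^{-1/2}$ | $4k^{-1/2}$ |
| $4\le q\le ck$ | $c(q/k)^{1/4}$ | $C\big(\frac qk\log\frac{ek}q\big)^{1/4}$ |

The lower bounds come from Theorem 3. The upper bounds come from Theorem 1, with $\eta=1$ and $\mu=2/k$, and from Theorem 2.

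**Independent coefficients.** For $q=k\ge4$ we have $\Lambda=1$, and Theorem 3 answers the question of [13] for symmetric laws. It places no condition on the coherence or the spectral norm, and no upper bound on $p$. The coefficients need not be bounded away from zero. The sample size is $mp^2\log p$, compared with $mp^3$ in [9, 13]. Our radius, on the other hand, carries a factor $p$ and is not optimized.

A Gaussian matrix with normalized columns satisfies the isometry condition with high probability once $m\ge Ck\log(ep/k)$ [3]. Thus $k$ can be proportional to $m$ when $p=2m$. For Gaussian designs, sign recovery by the Lasso requires $m\gtrsim k\log(p-k)$ [20], so proofs based on exact recovery do not reach this regime.

## 4 Architecture of the proofs

**Descent by exchanging atoms.** In both examples we shorten some atoms by removing a component, and rebuild that component from other atoms. Renormalizing the shortened atoms lowers the $\ell_1$ norm, while rebuilding raises it.

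In Theorem 1, the saving is $k\mu$ and the price is $\mathbb E|\sum_js_j|$. This price is of order $\sqrt k$ under 4-wise independence, but it can equal 1 under 3-wise independence.

In Theorem 2, the coefficients take only $N$ values on a group of atoms, and each value receives its own block of $r$ auxiliary atoms. Descent requires correlations of size $\sqrt{r/k}$, and the blocks contribute $\sqrt{(\log N)/r}$ to the RIP constant. Balancing the two gives the exponent $1/4$.

**Reduction to a convex function.** For Theorem 3, put $\rho=40\sqrt k$ and define
$$\mathrm{cost}(b,v)=\|b_{J^c}\|_1+\rho\|v-Db\|,\qquad h_D(s,v)=\min_b\ \{s^\top b_J+\mathrm{cost}(b,v)\}.$$
Up to an explicit error, $f_x(D)-f_x(D_0)$ is at least $\lambda h_D(s,(D_0-D)\alpha)$. No support recovery is involved.

**Finding a fixed support.** The difficulty is that the minimizer $b$ may use different atoms for different signs, as it does in Theorem 2. We show that below the threshold a single set of $2k$ atoms nearly suffices (Proposition 1). On this set $b$ is almost linear in $s$, so its mean effect can be computed (Proposition 2). It remains to average over $J$ (Proposition 3) and to apply a covering argument.

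Proposition 1 is related in spirit to the study of Rademacher sums in norms generated by Gaussian polytopes [12]. Here the dictionary is deterministic and independence is limited.

## 5 Conclusion

Whether the RIP can replace incoherence is decided by the dependence between signs. It can for independent signs, and it cannot under second-moment assumptions alone. In between, the threshold is $(q/k)^{1/4}$ up to a logarithmic factor.

Two questions remain. One is the logarithm in Corollary 1. The other is whether the two groups in Theorem 2 are needed: we do not know whether a constant RIP suffices for 4-wise independent signs when supports are uniform over all atoms.

## A Preliminary facts

We use three standard facts.

**Blocks.** Sort the entries of $a$ by decreasing modulus and cut them into blocks $a^l$ of size $k$. Then $\sum_l\|a^l\|\le\|a\|_{(k)}+\|a\|_1/\sqrt k$.

**Bernstein's inequality** [4, Sec. 2.8]. Let $X_1,\dots,X_n$ be independent, with $\mathbb E|X_i|^\ell\le\frac{\ell!}2vb^{\ell-2}$ for all $\ell\ge2$. Their average deviates from its mean by more than $u$, in a given direction, with probability at most $\exp(-nu^2/(2v+2bu))$.

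**Bonami's inequality** [15, Ch. 9]. For $z$ uniform on $\{\pm1\}^k$ and $z^S=\prod_{j\in S}z_j$, we have $\|\sum_Sa_Sz^S\|_{L^4}^2\le\sum_S3^{|S|}a_S^2$.

The next lemma is a version of the first-order conditions in [7, 8, 10].

**Lemma 1 (Descent criterion).** *Let $a^i$ attain $f_{x^i}(D)$. Suppose that a matrix $W$ and vectors $b^i$ satisfy $Db^i=Wa^i$ and*
$$\sum_i\Big(\sum_j|a^i_j|\langle d^j,w^j\rangle-\|b^i\|_1\Big)>0 .$$
*Then $D$ is not a local minimum of $F_n$.*

*Proof.* For small $u>0$, normalize the columns of $D-uW$. Their norms are $1-u\langle d^j,w^j\rangle+O(u^2)$. Use as coefficients the entries of $a^i+ub^i$ multiplied by these norms. The reconstruction is $Da^i-u^2Wb^i$, and the $\ell_1$ norm is at most
$$\|a^i\|_1-u\Big(\sum_j|a^i_j|\langle d^j,w^j\rangle-\|b^i\|_1\Big)+O(u^2).$$
Hence $F_n$ strictly decreases. ∎

## B Proof of Theorem 1

**Construction.** Set $d_0^1=e_1$ and $d_0^j=\mu e_1+\sqrt{1-\mu^2}\,e_j$ for $j\ge2$. The off-diagonal entries of $G_0=D_0^\top D_0$ equal $\mu$ in the first row and column, and $\mu^2$ elsewhere. Therefore $\mu_k=k\mu$, and $\delta_{3k}\le\mu\sqrt{3k}+3k\mu^2\le2\mu\sqrt k$. Also $\|D_0-I\|\le\mu\sqrt p+\mu^2$.

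Draw $J$ uniformly. With probability $1/k$, give all $k$ coefficients the same random sign. Otherwise draw them uniformly among sign vectors with sum zero. For $i\ne j$,
$$\mathbb E s_is_j=\frac1k-\Big(1-\frac1k\Big)\frac1{k-1}=0 .$$
Odd moments vanish by symmetry, so the signs are 3-wise independent. Moreover $\mathbb E|\sum_js_j|=1$.

Put $\theta=k/p$ and $\Sigma=\sum_{j\ge2}\alpha_j$, and let $\hat{\mathbb E}$ denote the sample average. Almost surely, for large $n$,
$$\hat{\mathbb E}|\Sigma|\le1+2\theta,\qquad\max_j\hat{\mathbb E}|\alpha_j|\le2\theta,\qquad\hat{\mathbb E}\alpha\alpha^\top\preceq2\theta I .$$

**Locating the Lasso solutions.** Let $t=\|D-D_0\|_F\le c\eta\mu\sqrt k$ and $G=D^\top D$. The singular values of $D$ and $D_0$ lie in $[0.9,1.1]$, so $\|G-G_0\|_F\le3t$. We compare the Lasso solution $a$ with $a^*=(1-\lambda)\alpha$.

Define $z_j=\alpha_j$ for $j\in J\cup\{1\}$, and $z_j=(G_0\alpha)_j$ otherwise. The latter entries have modulus at most $\mu+k\mu^2\le1$, so $z$ is a subgradient of $\|\cdot\|_1$ at $a^*$. Furthermore,
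$$\|G_0\alpha-z\|\le\mu|\Sigma|+\sqrt k\big(\mu|\alpha_1|+\mu^2(|\Sigma|+1)\big).$$
By strong convexity, $\|a-a^*\|\le2\|e\|$, where
$$e=D^\top(x-Da^*)-\lambda z=\lambda(G_0\alpha-z)+\lambda(G-G_0)\alpha+D^\top\big((D_0-D)\alpha+\varepsilon\big).$$
Averaging and using the hypotheses gives
$$\sqrt p\ \hat{\mathbb E}\|a-a^*\|\le C\big(\mu\sqrt p+k\mu\sqrt\theta+t\sqrt k+\bar\varepsilon\sqrt p\big)\le Cc\,\eta k\mu,\tag{2}$$
where $C$ does not depend on $c$.

**Descent.** Take $w^1=0$, $w^j=d^1$ for $j\ge2$, and $b=(\sum_{j\ge2}a_j)e_1$. Then $Db=Wa$. Since $\sum_{j\ge2}|\langle d^j,d^1\rangle-\mu|\le3t\sqrt p$, we have
$$\hat{\mathbb E}\sum_{j\ge2}|a_j|\langle d^j,d^1\rangle\ge(1-\lambda)\big(\mu(k-2\theta)-6\theta t\sqrt p\big)-\sqrt p\ \hat{\mathbb E}\|a-a^*\|,$$
$$\hat{\mathbb E}\|b\|_1\le(1-\lambda)(1+2\theta)+\sqrt p\ \hat{\mathbb E}\|a-a^*\|.$$
By (2), the first quantity exceeds the second by at least $(1-\lambda)(k\mu-1)-Cc\,\eta k\mu$. As $(1-\lambda)(k\mu-1)\ge\eta k\mu/4$, this is positive for small $c$. Lemma 1 applies. ∎

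## C Proof of Theorem 2

Choosing $c$ small ensures that $k$ is large and that $(q/k)\log(ek/q)$ is small.

**First step: a small family of coefficient vectors.** Let $p_1=512k$. By Carathéodory's theorem, some pairwise uniform law on $\{1,\dots,p_1\}$ is carried by at most $p_1^2$ supports. Put $V=\sum_{i\le q}\binom ki$, so that $k\le V\le(ek/q)^q$. For each of these supports, draw $L=V^4$ independent uniform sign vectors $s^l$.

Such a list carries a $q$-wise independent law (see [1] for sharper results). To see this, let $\chi(s)=(s^S)_{|S|\le q}$ and $\Gamma=\frac1L\sum_l\chi(s^l)\chi(s^l)^\top$. By Hoeffding's inequality, all entries of $\Gamma-I$ are at most $1/(3V)$ in modulus, for all the lists, except with probability $2p_1^2V^2e^{-V^2/18}\le1/4$. On this event $u=\Gamma^{-1}e_\emptyset$ satisfies $\|u-e_\emptyset\|_1\le1/2$. The weights $\omega_l=\langle u,\chi(s^l)\rangle/L$ are then positive, and $\sum_l\omega_l\chi(s^l)=e_\emptyset$, as required.

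Pad all the sign vectors with zeros, divide them by $\sqrt k$, and collect them as the columns $z$ of a $p_1\times N$ matrix $Z$. Then $N>p_1$, and $Q=\log N\le Cq\log(ek/q)$. Set
$$r=\lceil\sqrt{kQ}\rceil,\qquad R=\lceil3k/r\rceil,\qquad\gamma=2\sqrt{r/k}.$$

For a fixed unit vector $y$, we have $\|Zy\|^2=\frac1k\sum_{j\le p_1}X_j^2$. Here the $X_j$ are independent Rademacher sums of variance at most one, and $\mathbb E\|Zy\|^2=1$. Bernstein's inequality gives $\Pr(|\|Zy\|^2-1|>u)\le2e^{-cku^2}$ for $u\le1$. A union bound over $\frac14$-nets of the $2R$-sparse unit vectors, with at most $(9N)^{2R}$ points in total, yields
$$\delta_{2R}(Z)\le C\sqrt{RQ/k}\le C(Q/k)^{1/4}$$
with probability at least $3/4$. We fix a draw for which both events hold.

**Second step: the dictionary.** We work in $\mathbb R^{p_1}\oplus\mathbb R^{p_1}\oplus\bigoplus_zE_z$, where each $E_z$ is a copy of the zero-sum hyperplane of $\mathbb R^r$. Let $u^{z,l}\in E_z$ be the vector $e_l-\frac1r\mathbf 1$. The *main* and *auxiliary* atoms are
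$$d_0^j=\big(\sqrt{1-\gamma^2}\,e_j,\ \gamma e_j,\ 0\big)\quad(j\le p_1),\qquad d_0^{z,l}=\big(0,\ z/\sqrt r,\ u^{z,l}\big)\quad(l\le r).$$
They have unit norm, and
$$\sum_ld_0^{z,l}=\sqrt r\,(0,z,0).\tag{3}$$
We have $p=p_1+rN$ and $m=2p_1+(r-1)N$, which gives the size bounds. The columns of $Z$ span $\mathbb R^{p_1}$, because they carry a law whose covariance is proportional to $I$. By (3), $D_0$ has full row rank.

Let $(a,a')$ be a $3k$-sparse vector, split into its main and auxiliary parts. Put $y_z=\sum_la'_{z,l}/\sqrt r$. Then
$$\|D_0(a,a')\|^2-\|a\|^2-\|a'\|^2=2\gamma\langle a,Zy\rangle+\|Zy\|^2-\|y\|^2 .$$
Now $\|y\|\le\|a'\|$ and $\|y\|_1\le\sqrt R\|a'\|$. Cutting $y$ into blocks of size $R$ gives $|\|Zy\|^2-\|y\|^2|\le4\delta_{2R}(Z)\|a'\|^2$, and in particular $\|Zy\|\le2\|a'\|$. Hence
$$\delta_{3k}(D_0)\le2\gamma+4\delta_{2R}(Z)\le C(Q/k)^{1/4}.$$

**Third step: the signals.** With probability $p_1/p$, draw $\alpha$ on the main atoms from the law of the first step. Otherwise draw a uniform support among the auxiliary atoms, with independent signs. This is a model of order $q$, and $\alpha$ takes finitely many values.

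We claim that every Lasso solution $a$ tends to $\alpha$ as $(D,\lambda,\varepsilon)\to(D_0,0,0)$. The vector $\tilde a=\alpha+D^+(x-D\alpha)$ reproduces $x$ exactly and tends to $\alpha$. Thus $\frac12\|x-Da\|^2+\lambda\|a\|_1\le\lambda\|\tilde a\|_1$. So $a$ stays bounded, and any limit point $\alpha+b$ has $D_0b=0$ and $\|\alpha+b\|_1\le\|\alpha\|_1$. Lemma 2(c) below, with $T=J$, gives $\|b_J\|_1\le6\delta_{3k}\|b_{J^c}\|_1$. This forces $b=0$.

**Last step: descent.** Let $w^j=(0,e_j,0)$ for main atoms, and let the other columns of $W$ vanish. If $\alpha$ is supported on main atoms, with $z=\alpha/\sqrt k$, let $b^\alpha$ equal $\sqrt{k/r}$ on the $r$ atoms $(z,l)$ and zero elsewhere. Otherwise let $b^\alpha=0$. By (3), $D_0b^\alpha=W\alpha$.

For $D$ near $D_0$, the vector $b=b^\alpha+D^+(Wa-Db^\alpha)$ satisfies $Db=Wa$. As $(D,\lambda,\varepsilon)\to(D_0,0,0)$, the quantity $\sum_j|a_j|\langle d^j,w^j\rangle-\|b\|_1$ tends to $\gamma k-\sqrt{kr}=\sqrt{kr}$ for main signals, and to $0$ for the others. The convergence is uniform over the finitely many values of $\alpha$. Almost surely, main signals eventually form a fraction at least $p_1/(2p)$ of the sample. Lemma 1 therefore applies once $t_0$ is small enough. ∎

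## D Consequences of the restricted isometry property

In Appendices D–G, $D\in\mathcal D$ and $\delta=\delta_{3k}(D)$.

**Lemma 2.** *Let $\delta\le1/10$, $|T|\le2k$ and $P=P_T^\perp$. Let $v=Db+r$, let $g$ be $b$ with its entries in $T$ set to zero, and put $\kappa=\|g\|_1/\sqrt k+\|r\|$. Then:*

*(a) $\|g\|_{(k)}\le3(\|Pv\|+\kappa)$;*

*(b) the $k$-th largest modulus of an entry of $D^\top Pv$ is at most $(6\delta\|Pv\|+3\kappa)/\sqrt k$;*

*(c) $\|b_T-D_T^+v\|\le6\delta(\|Pv\|+\kappa)+2\|r\|$.*

*Proof.* Let $a$ be $k$-sparse and vanish on $T$. Then $\|D_T^+Da\|\le\frac\delta{1-\delta}\|a\|$. For $S$ disjoint from $T$ with $|S|\le k$,
$$(D^\top PDa-a)_S=(Ha)_S-H_{S,T}D_T^+Da$$
has norm at most $2\delta\|a\|$. Put $\nu=\|g\|_{(k)}+\|g\|_1/\sqrt k$. Summing over the blocks of $g$ gives
$$\|b_T-D_T^+v\|\le2\delta\nu+2\|r\|,\qquad\|D^\top Pv-g\|_{(k)}\le2\delta\nu+2\|r\|.$$
Since $\|D^\top Pv\|_{(k)}\le2\|Pv\|$, the second bound implies $\nu\le2\|Pv\|+2\delta\nu+2\kappa$. Hence $\nu\le3(\|Pv\|+\kappa)$, which proves (a) and (c). For (b), the average of the $k$ largest moduli is at most $\|g\|_1/k+(2\delta\nu+2\|r\|)/\sqrt k$. ∎

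From now on assume $\delta\le1/60$. For $J\subseteq T$ and $|T|\le2k$, part (c) gives
$$\|b_T-D_T^+v\|_1\le9\delta\sqrt k\,\|P_T^\perp v\|+\tfrac14\,\mathrm{cost}(b,v).\tag{4}$$
Taking $T=J$ yields $\|b_J\|_1\le2\sqrt k\|v\|+\frac14\mathrm{cost}(b,v)$. Comparing with $b=0$, we see that the minimum defining $h_D$ is attained at some $b$ with $\|b\|_1\le72\sqrt k\|v\|$. Consequently, if $D'$ also has $\delta_{3k}\le1/60$,
$$|h_D(s,v)|\le\rho\|v\|,\qquad|h_D(s,v)-h_{D'}(s,v')|\le\rho\|v-v'\|+Ck\|D-D'\|\max(\|v\|,\|v'\|).\tag{5}$$
Note also that $h_D$ is positively homogeneous in $v$.

## E Finding a fixed support

In this appendix and the next, we fix $J$ and a matrix $U\in\mathbb R^{m\times k}$ with columns indexed by $J$. The signs $s\in\{\pm1\}^J$ are $q$-wise independent, and
$$N_J(v)=\min_b\mathrm{cost}(b,v),\qquad M=\mathbb E\,N_J(Us).$$

We first build a kernel that reproduces linear functions. Similar polynomial kernels appear in Pisier's bound on the Rademacher projection [17] and in Tietäväinen's bound on the covering radius of codes [19].

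**Lemma 3.** *Let $4\le q\le k$, and let $s'$ be an independent copy of $s$. There is a symmetric kernel $K$ such that the operator $\mathcal Kf(s)=\mathbb E_{s'}[K(s,s')f(s')]$ fixes linear functions and satisfies*
$$\max_s\mathbb E_{s'}|K(s,s')|\le12\sqrt{k/q},\qquad\|\mathcal Kf\|_{L^2}\le2\|f\|_{L^{4/3}} .$$

*Proof.* Let $d=\lfloor(q+4)/8\rfloor$, so that $4(2d-1)\le q$ and $d\ge q/12$. Put $u=d/(12k)$ and $\varrho=2\sqrt{u(1-u)}$, and define on $\{\pm1\}^k$
$$\varphi(z)=\sum_{|S|\le d}u^{|S|/2}(1-u)^{(k-|S|)/2}z^S,\qquad\varphi(z)^2=\sum_{|S|\le2d}c_Sz^S .$$
Without the truncation, $\varphi^2$ would be $\prod_j(1+\varrho z_j)$. All terms are nonnegative, so $0\le c_S\le\varrho^{|S|}$. By Markov's inequality, the common coefficient of the singletons is
$$c_1=\varrho\,\Pr\big(\mathrm{Bin}(k-1,u)\le d-1\big)\ge\tfrac{11}{12}\varrho\ge\sqrt u .$$
With $\circ$ denoting the entrywise product, set
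$$K(s,s')=\frac{\varphi(s\circ s')^2-\varphi(-s\circ s')^2}{2c_1}=\sum_{|S|\text{ odd}}\frac{c_S}{c_1}s^Ss'^S .$$

The monomials of degree at most $2d-1$ are orthonormal under the law of $s$, so $\mathcal K$ fixes linear functions. Each of the two squares has mean $c_\emptyset\le1$ in $s'$. Hence $\mathbb E_{s'}|K|\le1/c_1\le12\sqrt{k/q}$.

Finally, $\mathcal Kf$ has degree at most $2d-1$, so its fourth moment is the same as for independent signs. Since $3\varrho^2\le1$, we have $3^{|S|}(c_S/c_1)^2\le4$ for odd $|S|$. The inequalities of Bonami and Bessel give $\|\mathcal Kf\|_{L^4}\le2\|f\|_{L^2}$. The last claim follows by self-adjointness. ∎

**Proposition 1.** *Let $q\ge4$ and $\delta\le\min(1/60,1/\Lambda)$. There is a set $T\supseteq J$, not depending on $s$, such that $|T|\le2k$ and*
$$\|P_T^\perp U\|_F\le C\Lambda M/\sqrt k .$$

*Proof.* If $M=0$, take $T=J$. Otherwise consider any $T\supseteq J$ with $|T|\le2k$, and write
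$$R=P_T^\perp U,\qquad\tau=\|R\|_F,\qquad A=D^\top R,\qquad\beta=\frac M{\tau\sqrt k}.$$
We will prove that
$$\beta\le10^{-8}/\Lambda\quad\Longrightarrow\quad\max_i\|A_i\|\ge c\,\tau^2/M.\tag{6}$$

This suffices, by the usual analysis of greedy approximation [6]. Start from $T=J$. While the condition in (6) holds, add to $T$ an index maximizing $\|A_i\|$. Each addition lowers $\tau^2$ by at least $\|A_i\|^2\ge c^2\tau^4/M^2$, and so raises $\tau^{-2}$ by at least $c^2/M^2$. Either the condition fails within $k$ steps, or $\tau\le M/(c\sqrt k)$ after $k$ steps. Both cases give the proposition.

To prove (6), write $Us=Db+r$ with $b$ attaining $N_J(Us)$, and define $g,\kappa$ as in Lemma 2. Then $\mathbb E\|g\|_1\le M$ and $\mathbb E\kappa\le\beta\tau$. Let $\zeta=\tau^2/(3M)$ and $\mathcal G=\{\|Rs\|\le3\tau\}$, and set
$$w_i(s)=(As)_i\,\mathbf 1\{|(As)_i|>\zeta\}\,\mathbf 1_{\mathcal G}.$$
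On $\mathcal G$ we have $\|As\|_{(k)}\le4\tau\le\zeta\sqrt k$. Therefore $w$ is $k$-sparse, with
$$\|w\|\le4\tau,\qquad\|w\|_1\le\|w\|^2/\zeta\le48M .$$

*First step: $w$ is not small.* We have $\|Rs\|^2=\langle As,g\rangle+\langle Rs,r\rangle$. On $\mathcal G$, Lemma 2(a) bounds this by
$$\zeta\|g\|_1+3\|w\|(3\tau+\kappa)+3\tau\kappa\le\zeta\|g\|_1+9\tau\|w\|+15\tau\kappa .$$
Four-wise independence gives $\mathbb E\|Rs\|^4\le3\tau^4$, and hence $\mathbb E[\|Rs\|^2\mathbf 1_{\mathcal G}]\ge\frac23\tau^2$. With $\omega^2=\mathbb E\|w\|^2$, we obtain
$$\tfrac23\tau^2\le\tfrac13\tau^2+9\tau\omega+15\beta\tau^2,$$
so $\omega\ge\tau/54$.

*Second step: $w$ survives smoothing.* Let $\bar w=\mathcal Kw$, coordinate by coordinate, and $\bar\omega^2=\mathbb E\|\bar w\|^2$. By Lemma 3, $\|\bar w\|_1\le576\Lambda^2M$ for every $s$, and
$$\omega^2=\mathbb E\langle w,As\rangle=\mathbb E\langle\bar w,As\rangle .$$
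Separate the $k$ largest entries of $As$ from the others, and apply Lemma 2(b):
$$\langle\bar w,As\rangle\le2\|\bar w\|\|Rs\|+\|\bar w\|_1\frac{6\delta\|Rs\|+3\kappa}{\sqrt k}.$$
Taking expectations,
$$\omega^2\le2\bar\omega\tau+576\Lambda^2\beta(6\delta+3\beta)\tau^2\le2\bar\omega\tau+6\cdot10^{-5}\tau^2 .$$
Thus $\bar\omega\ge10^{-4}\tau$.

*Last step: some row of $A$ is large.* Chebyshev's inequality gives $\Pr(w_i\ne0)\le\|A_i\|^2/\zeta^2$. By Lemma 3 and Hölder's inequality,
$$\bar\omega^2\le4\sum_i\|w_i\|_{L^{4/3}}^2\le4\sum_i\Pr(w_i\ne0)^{1/2}\,\mathbb Ew_i^2\le64\,\tau^2\,\frac{\max_i\|A_i\|}\zeta .$$
Together with the second step, this proves (6). ∎

## F Expectation over the signs

**Proposition 2.** *If $\delta\le c/\Lambda$, for a small universal $c$, then*
$$\mathbb E\,h_D(s,Us)\ \ge\ \frac c\Lambda\|P_J^\perp U\|_*-2\delta\|U\|_*+\mathrm{Tr}(D_J^\top U).$$

*Proof.* We first find $T\supseteq J$ with $|T|\le2k$, and a function $e(s)\ge0$ with $\mathbb Ee\le M/4$, such that $B=D_T^+U$ satisfies
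$$\|b_T-Bs\|_1\le e(s)+\tfrac14\mathrm{cost}(b,Us)\quad\text{for all }b,s.\tag{7}$$
Along the way we show that
$$\|P_J^\perp U\|_*\le C\Lambda M.\tag{8}$$

*Case $q\ge4$.* Take $T$ from Proposition 1, and put $R=P_T^\perp U$. By (4), inequality (7) holds with $e=9\delta\sqrt k\|Rs\|$, and $\mathbb Ee\le C\delta\Lambda M\le M/4$.

Applying (7) to the minimizer of $N_J(Us)$ gives $\mathbb E\|(Bs)_{T\setminus J}\|_1\le\frac32M$. Four-wise independence and Hölder's inequality give $\mathbb E|B_is|\ge\|B_i\|/\sqrt3$. Hence $\sum_{i\in T\setminus J}\|B_i\|\le3M$. Since
$$P_J^\perp U=\sum_{i\in T\setminus J}P_J^\perp d^iB_i+R$$
and $\|R\|_*\le\sqrt k\|R\|_F$, we obtain (8).

*Case $q\le3$.* Take $T=J$ and $e=0$. For $i\notin J$ we have $\|D_J^+d^i\|\le2\delta$. Therefore
$$\|b_J-Bs\|_1\le2\sqrt k\big(\delta\|b_{J^c}\|_1+\|Us-Db\|\big),$$
which gives (7) when $\delta\sqrt k\le1/8$. Put $R=P_J^\perp U$, and choose $O$ with $\|O\|\le1$ and $\mathrm{Tr}(O^\top R)=\|R\|_*$. Since $\|Rs\|\le N_J(Us)$,
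$$\|R\|_*=\mathbb E\langle Os,Rs\rangle\le\sqrt k\,M .$$
This is (8).

*Conclusion.* Let $B'$ consist of the rows of $B$ indexed by $J$. Apply (7) to the minimizer of $h_D(s,Us)$:
$$h_D(s,Us)\ge s^\top B's-e(s)+\tfrac34N_J(Us).$$
Thus $\mathbb Eh_D\ge\mathrm{Tr}B'+M/2$. The normal equations give $B'+H_{J,T}B=D_J^\top U$. Moreover $|\mathrm{Tr}(H_{J,T}B)|\le\delta\|B\|_*\le2\delta\|U\|_*$. Combining these facts with (8) finishes the proof. ∎

## G Expectation over the support

**Proposition 3.** *If $\delta\le1/1024$, then for every $V\in\mathbb R^{m\times p}$,*
$$\mathbb E\|P_J^\perp V_J\|_*\ge\tfrac12\mathbb E\|V_J\|_*-2\,\mathbb E\sum_{j\in J}|\langle d^j,v^j\rangle| .$$

*Proof.* The inequality is linear in the law of $J$. We may therefore assume that $J$ is pairwise uniform on $\Omega$, and discard the other columns.

Write $\theta=k/|\Omega|\le1/512$, and let $\theta_2\le\theta^2$ be the probability of a given pair. For any vector $a$,
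$$\theta_2\,a^\top Ha=\mathbb E[a_J^\top H_{J,J}a_J]\le\delta\theta\|a\|^2 .$$
Since $\theta/\theta_2\le2/\theta$, it follows that $\theta\|D\|^2\le\theta+2\delta\le1/256$.

Introduce the norm
$$\Phi(V)=\min_{V=V'+V''}\Big\{\theta\sum_j\|v'^j\|+\sqrt\theta\|V''\|_*\Big\}=\max\big\{\theta\langle Z,V\rangle:\ \max_j\|z^j\|\le1,\ \theta\|Z\|^2\le1\big\},$$
where the two expressions agree by duality.

*Lower bound on $\mathbb E\|V_J\|_*$.* We use a truncation argument of Haagerup and Musat [11]. Let $Z$ attain the maximum. Write $Z_J=Y+W$, where $Y$ is obtained by clipping the singular values of $Z_J$ at 1. As $(\sigma-1)_+\le\sigma^2/4$,
$$WW^\top\preceq\tfrac1{16}(Z_JZ_J^\top)^2,\qquad W^\top W\preceq\tfrac1{16}(Z_J^\top Z_J)^2 .$$
Let $Z'$ have columns $z'^j=\mathbb E[w^j\,|\,j\in J]$. Jensen's inequality gives
$$\|z'^j\|^2\le\tfrac1{16}\big(1+\theta\|Z^\top z^j\|^2\big)\le\tfrac18,$$
$$\theta Z'Z'^\top\preceq\mathbb E\,WW^\top\preceq\tfrac1{16}\Big[(\theta-\theta_2)\sum_j\|z^j\|^2z^jz^{j\top}+\theta_2(ZZ^\top)^2\Big]\preceq\tfrac18I .$$
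So $2Z'$ is feasible in the maximum, and
$$\Phi(V)=\mathbb E\langle Y,V_J\rangle+\theta\langle Z',V\rangle\le\mathbb E\|V_J\|_*+\tfrac12\Phi(V).$$
Hence $\Phi(V)\le2\,\mathbb E\|V_J\|_*$.

*Upper bound on the part in the span of $D_J$.* Let $\Psi(V)$ be the expected nuclear norm of the off-diagonal part of $D_J^\top V_J$. This is a seminorm.

If $V$ has a single nonzero column $u$, then $\Psi(V)\le\theta\sqrt\theta\,\|D^\top u\|\le\theta\|u\|/16$. If $V=ua^\top$, we use that deleting the diagonal at most doubles the nuclear norm:
$$\Psi(V)\le2\,\mathbb E\big[\|D_J^\top u\|\|a_J\|\big]\le\sqrt\theta\,\|u\|\|a\|/8 .$$
By subadditivity, $\Psi\le\Phi/8$, so $\Psi(V)\le\frac14\mathbb E\|V_J\|_*$. Therefore
$$\mathbb E\|(I-P_J^\perp)V_J\|_*\le2\,\mathbb E\|D_J^\top V_J\|_*\le\tfrac12\mathbb E\|V_J\|_*+2\,\mathbb E\sum_{j\in J}|\langle d^j,v^j\rangle| .$$
The triangle inequality concludes the proof. ∎

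## H Proof of Theorem 3

Write $\theta=k/p$. Constants may now depend on $\bar\alpha$.

**Control in expectation.** Let $\delta_{3k}(D)\le c/\Lambda$ and $V\in\mathbb R^{m\times p}$. Apply Proposition 2 conditionally on $(J,\xi)$, with $U=V_J\,\mathrm{Diag}(\xi)$. By convexity of the nuclear norm, and by concavity and monotonicity of $X\mapsto\mathrm{Tr}X^{1/2}$,
$$\mathbb E\big[\|P_J^\perp U\|_*\,\big|\,J\big]\ge\|P_J^\perp V_J\|_*,\qquad\mathbb E\big[\|U\|_*\,\big|\,J\big]\le\bar\alpha\|V_J\|_* .$$
Now use Proposition 3, and absorb the term in $\delta$. Since $\mathbb E\|V_J\|_*\ge\theta\|V\|_*$ by Jensen's inequality, we obtain
$$\mathbb E\,h_D(s,V\alpha)\ge\frac{c_1\theta}\Lambda\|V\|_*-C_1\theta\sum_j|\langle d^j,v^j\rangle| .$$

Let $\mathcal P$ be the set of pairs $(D,V)$ with
$$D\in\mathcal D,\qquad\|D-D_0\|\le c/\Lambda,\qquad\|V\|_*=1,\qquad\sum_j|\langle d^j,v^j\rangle|\le c/\Lambda .$$
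On $\mathcal P$ we have $\delta_{3k}(D)\le\delta_{3k}(D_0)+4\|D-D_0\|\le5c/\Lambda$. For small $c$, the expectation above is thus at least $c_1\theta/(2\Lambda)$ throughout $\mathcal P$.

**Concentration.** Fix $(D,V)\in\mathcal P$. For $\ell\ge2$, averaging over the signs and using Hölder's inequality gives
$$\mathbb E\|V\alpha\|^\ell\le\mathbb E\sum_{j\in J}\|v^j\|^2\xi_j^2\|\xi\|^{\ell-2}\le\frac{\ell!}2\,\theta\bar\alpha^2(\sqrt k\,\bar\alpha)^{\ell-2}.$$
By (5) and Bernstein's inequality, the sample average of $h_D(s,V\alpha)$ falls below $3c_1\theta/(8\Lambda)$ with probability at most $e^{-c'n/(\Lambda^2p)}$.

Bernstein's inequality also gives $\frac1n\sum_i\|\alpha^i\|\le C\sqrt k$, except with probability $e^{-c'n}$. On this event, (5) shows that the sample average is $Ck^{3/2}$-Lipschitz in $(D,V)$ for the spectral norm. The set $\mathcal P$ has a net of radius $c''\theta/(\Lambda k^{3/2})$ with at most $e^{Cmp\log p}$ points. By a union bound and the assumption on $n$, with the stated probability,
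$$\frac1n\sum_ih_D(s^i,V\alpha^i)\ge\frac{c_1\theta}{4\Lambda}\qquad\text{for all }(D,V)\in\mathcal P.\tag{9}$$

**From $h_D$ to $F_n$.** Let $D\ne D_0$ be as in the theorem, and put $\Delta=D_0-D$. The atoms have unit norm, so
$$\sum_j|\langle d^j,\Delta^j\rangle|=\tfrac12\|\Delta\|_F^2\le\tfrac12\|\Delta\|\,\|\Delta\|_* .$$
Hence $(D,\Delta/\|\Delta\|_*)\in\mathcal P$.

In the definition of $f_x(D)$, write $a=\alpha+b$. Then $x-Da=\Delta\alpha+\varepsilon-Db$, and $\|a\|_1\ge\|\alpha\|_1+s^\top b_J+\|b_{J^c}\|_1$. Using $\frac12y^2\ge\lambda\rho y-\frac12\lambda^2\rho^2$ with $y=\|x-Da\|$, we get
$$f_x(D)\ge\lambda\|\alpha\|_1+\lambda h_D(s,\Delta\alpha)-\lambda\rho\|\varepsilon\|-\tfrac12\lambda^2\rho^2 .$$
On the other hand, $f_x(D_0)\le\lambda\|\alpha\|_1+\frac12\|\varepsilon\|^2$. Therefore
$$f_x(D)-f_x(D_0)\ge\lambda h_D(s,\Delta\alpha)-\tfrac12(\lambda\rho+\|\varepsilon\|)^2 .$$
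Averaging over the sample and using (9) proves (1).

Finally, minimize the continuous function $F_n$ over the compact set $\{D\in\mathcal D:\|D-D_0\|\le c/\Lambda\}$. A minimizer has $F_n(D)\le F_n(D_0)$, so (1) gives $\|D-D_0\|\le\|D-D_0\|_*\le t<c/\Lambda$. It lies in the interior of this set relative to $\mathcal D$, and is therefore a local minimum of $F_n$. ∎
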